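# Exact Worst-Case Convergence Factors of Nearly Optimal Subspace Expansions for Hermitian Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Hermitian eigenvalue problem $Ax=\lambda x$, where $\lambda$ is a simple extreme eigenvalue with relative gap at least $1/\kappa$. Jia showed that the expansion $\mathcal V+\operatorname{span}\{Aw\}$, $w\in\mathcal V$, closest to $x$ adds the direction $RR^\dagger x$, where $R$ is the residual matrix of $\mathcal V$. He proposed computable substitutes for this direction and asked how large the errors in it, and in $R$, may be. We answer both questions in the worst case. Over all runs of $m$ expansions whose directions are within an angle $\varepsilon\in(0,\pi/2)$ of the optimal ones, the worst reduction factor of $\tan\angle(\mathcal V,x)$ lies between $e^{-mt}$ and $2e^{-mt}$, where
$$\tanh(\gamma-t)=\tan\varepsilon\,\sqrt{e^{2t}-1},\qquad \gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
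For large $\kappa$, one digit therefore costs $\Theta(\sqrt\kappa+\kappa\tan^2\varepsilon)$ steps in the worst case. The Lanczos order $\sqrt\kappa$ is guaranteed if and only if $\varepsilon=O(\kappa^{-1/4})$. Our extremal examples start from dimension $m+5$; for fixed $\varepsilon$ and $\kappa\to\infty$, dimension two gives the same exponent to leading order. We also find the exact factor for expansions whose error is within a constant multiple of the optimal one. When $\varepsilon$ and the initial angle are bounded away from $\pi/2$, the step count keeps its order for errors that leave the range of $R$, whereas relative errors in $R$ itself have the smaller threshold $\kappa^{-1/2}$.

## 1. Introduction

We study the eigenproblem $Ax=\lambda x$, $\|x\|=1$, for a Hermitian matrix $A$. Given $\kappa>1$, we call the problem *$\kappa$-admissible* if, for some $a>0$, all eigenvalues of $A-\lambda I$ on $x^\perp$ lie in $[a,\kappa a]$. Thus $\lambda$ is the smallest eigenvalue and is simple; the largest eigenvalue is treated by passing to $-A$. Put
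$$
q=e^{-\gamma}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\mu=\cosh\gamma=\frac{\kappa+1}{\kappa-1},\qquad
\sigma=\tanh\gamma=\frac{2\sqrt\kappa}{\kappa+1}.
$$
It is classical that $m$ Lanczos steps multiply the tangent of the angle between the search subspace and $x$ by at most $2q^m$ [8]. For large $\kappa$, a digit of accuracy then costs $O(\sqrt\kappa)$ steps.

If the initial subspace $\mathcal V_0$ is not a Krylov subspace, the result of an expansion step
$$
\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{Aw_k\},\qquad w_k\in\mathcal V_k, \tag{1.1}
$$
depends on $w_k$. Ye [11] raised the problem of choosing $w_k$ best and recommended the Ritz vector in practice. Wu and Zhang [10] studied the refined Ritz vector instead. To state the solution of Ye's problem, let $V_k$ be an orthonormal basis matrix of $\mathcal V_k$, and write
$$
P_k=V_kV_k^H,\quad R_k=(I-P_k)AV_k,\quad \mathcal S_k=\mathcal V_k+A\mathcal V_k,\quad
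\theta_k=\angle(\mathcal V_k,x),\quad \theta_k^*=\angle(\mathcal S_k,x).
$$

Jia's result [4, Theorem 2.2]: *The smallest $\theta_{k+1}$ attainable in (1.1) is $\theta_k^*$, and it is attained by $\mathcal V_k\oplus\operatorname{span}\{R_kR_k^\dagger x\}$.*

Since $R_kR_k^\dagger x$ involves $x$, Jia replaces it by an approximate eigenvector extracted from $\operatorname{span}\{R_k\}$. The natural way to improve on this proposal is to find replacements that are provably close to the optimal direction. One then needs to know how close is close enough. The concluding section of [4] leaves this open: *What errors can be tolerated in the normalized vector $R_kR_k^\dagger x$, and what errors can be tolerated in $R_k$?*

We use two measures of closeness.

**Definition 1.** Let $0<\varepsilon<\pi/2$ and $C>1$. The step (1.1) is *$\varepsilon$-optimal* if
$$
\cos^2\theta_{k+1}-\cos^2\theta_k\ \ge\ \cos^2\varepsilon\,\bigl(\cos^2\theta_k^*-\cos^2\theta_k\bigr). \tag{1.2}
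$$
It is *$C$-quasi-optimal* if $\tan\theta_{k+1}\le C\tan\theta_k^*$.

Every unit vector $v\in\operatorname{span}\{R_k\}$ satisfies $v^Hx=v^HR_kR_k^\dagger x$. Hence, when $R_kR_k^\dagger x\neq0$, condition (1.2) says exactly that the new direction $(I-P_k)Aw_k$ is nonzero and within the angle $\varepsilon$ of $R_kR_k^\dagger x$. It is the analogue of the selection rule in Temlyakov's weak greedy algorithms [9].

Let $\Phi_m(\kappa,\varepsilon)$ be the supremum of $\tan\theta_m/\tan\theta_0$ over all $\kappa$-admissible problems of any order, all $\mathcal V_0$ with $0<\theta_0<\pi/2$, and all sequences of $m$ $\varepsilon$-optimal steps. Define $\Psi_m(\kappa,C)$ in the same way for $C$-quasi-optimal steps. These are the best bounds that can be deduced from the gap and from step-by-step closeness to Jia's expansion.

The closest earlier result is due to Arrieta Zuccalli, Massey and Stojanoff [1, Theorem 3.8]. For exactly optimal steps and one eigenvector, it gives $\tan\theta_m\le\mu^{-m}\tan\theta_0$, that is, $O(\kappa)$ steps per digit. It does not cover nearly optimal steps. Errors in the residual Arnoldi and Jacobi–Davidson expansions are analyzed in [5, 7], but these methods do not aim at $R_kR_k^\dagger x$. For linear systems, Golub and Ye [2] measure inexactness by an angle, and Knyazev and Lashuk [6] show that variable preconditioning can reduce conjugate gradients to steepest descent. Our lower bounds are in the spirit of [6]. Here, however, the reference is the best direction available in $\mathcal S_k$, and we determine the whole transition between the two orders of convergence.

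Our main result is
$$
e^{-mt}\le\Phi_m(\kappa,\varepsilon)\le2e^{-mt}\qquad(m\ge1),
$$
where $t=t(\kappa,\varepsilon)$ is the root in $(0,\gamma)$ of
$$
\tanh(\gamma-t)=\tan\varepsilon\,\sqrt{e^{2t}-1}. \tag{1.3}
$$
The root exists and is unique, since on $[0,\gamma]$ the left side decreases to zero and the right side increases from zero. In particular, securing 99 percent of the optimal gain in every step guarantees only a step count of order $\kappa$. We also prove the following.

1. For $1<C<\mu$, the exact convergence factor of $C$-quasi-optimal expansions is $q\,(C+\sqrt{C^2-1})$. For $C\ge\mu$, no reduction is guaranteed.
2. For fixed $\varepsilon$ and large $\kappa$, the slow convergence occurs with $\dim\mathcal V_0=2$, on problems that two Ritz expansions solve to a prescribed accuracy.
3. If $\varepsilon$ and $\theta_0$ are bounded away from $\pi/2$, the tolerance that preserves the Lanczos order is of order $\kappa^{-1/4}$ for arbitrary errors in the optimal direction. It is of order $\kappa^{-1/2}$ for relative errors in $R_k$.

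Section 2 proves the upper bounds. Section 3 constructs the examples that match them. Section 4 treats errors that destroy the form (1.1), and Section 5 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\dagger$ denotes the Moore–Penrose inverse, $\tau=\tan\varepsilon$, and $\mathcal K_j(A,v)=\operatorname{span}\{v,Av,\dots,A^{j-1}v\}$. The index $k$ counts steps rather than dimensions.

## 2. Upper bounds for $\Phi_m(\kappa,\varepsilon)$ and $\Psi_m(\kappa,C)$

Shifting and scaling $A$ changes none of the subspaces above. We therefore take $\lambda=0$, so that $A$ maps into $x^\perp$. For the upper bounds we also scale $A$ so that its eigenvalues on $x^\perp$ lie in $[\mu-1,\mu+1]$. This is possible because $(\mu+1)/(\mu-1)=\kappa$.

Suppose that $\theta_k<\pi/2$. Let $e_k$ be the shortest vector in $x^\perp$ with $x+e_k\in\mathcal V_k$, and set
$$
\mathcal W_k=\mathcal V_k\cap x^\perp,\qquad \mathcal T_k=\mathcal W_k+A\mathcal V_k=\mathcal S_k\cap x^\perp .
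$$
Since $\tan\angle(x+e,x)=\|e\|$ for $e\perp x$, we have
$$
s_k:=\tan\theta_k=\|e_k\|,\qquad d_k:=\tan\theta_k^*=\operatorname{dist}(e_k,\mathcal T_k). \tag{2.1}
$$
If $\mathcal V_k\subseteq\mathcal V_{k+1}\subseteq\mathcal S_k$ for all $k$, then $e_j-e_k\in\mathcal W_k$ for $j\le k$, and $\mathcal W_{k+1}\subseteq\mathcal T_k$. Consequently
$$
d_k=\operatorname{dist}(e_j,\mathcal T_k)\quad(j\le k+1),\qquad d_k\le s_{k+1}\le s_k. \tag{2.2}
$$

Condition (1.2) can be rearranged as $\cos^2\theta_k^*-\cos^2\theta_{k+1}\le\tau^2(\cos^2\theta_{k+1}-\cos^2\theta_k)$. Substituting $\cos^2=1/(1+\tan^2)$, we see that a step is $\varepsilon$-optimal if and only if
$$
(1+s_k^2)(s_{k+1}^2-d_k^2)\le\tau^2(1+d_k^2)(s_k^2-s_{k+1}^2). \tag{2.3}
$$

Both upper bounds come from the following inequality. It holds for every sequence of expansions, however the vectors $w_k$ are chosen.

**Theorem 2.1.** *Let the problem be $\kappa$-admissible, let $\theta_0<\pi/2$, and let $\mathcal V_k\subseteq\mathcal V_{k+1}\subseteq\mathcal S_k$ for $0\le k<j$. Let $t,u>0$ satisfy $t+u=\gamma$, and put $\omega_k=\gamma+kt$. Then*
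$$
d_j^2\cosh^2\omega_j+\sum_{k=0}^{j-1}\frac{\sinh(2\omega_k-u)}{\sinh u}\bigl(d_k^2\cosh^2u-s_{k+1}^2\bigr)\le s_0^2. \tag{2.4}
$$

*Proof.* The restriction $X$ of $\mu I-A$ to $\mathcal H=x^\perp$ is a Hermitian contraction. Its Halmos dilation [3],
$$
J=\begin{pmatrix}X&(I-X^2)^{1/2}\\(I-X^2)^{1/2}&-X\end{pmatrix},
$$
satisfies $J=J^H$ and $J^2=I$. Identify $\mathcal H$ with $\mathcal H\oplus\{0\}$, and define
$$
\widehat{\mathcal T}_k=\mathcal T_k\oplus\mathcal H,\qquad
\mathcal D_k=\mathcal W_k+J\mathcal W_k,\qquad
\ell=\frac{(\mu I-J)e_0}{\sinh\gamma}.
$$
A vector of $\mathcal H$ has the same distance from $\widehat{\mathcal T}_k$ as from $\mathcal T_k$. For $y\in\mathcal H$, the first component of $(\mu I-J)y$ is $Ay$. This lies in $\mathcal T_k$ if $y\in\mathcal W_k$ or $y=e_0$. Hence $\ell\in\widehat{\mathcal T}_k$ and $\mathcal D_k\subseteq\widehat{\mathcal T}_k$.

The spaces $\mathcal D_k$ are nested and invariant under $J$. The definition of $\ell$ and $J^2=I$ give
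$$
Je_0=e_0\cosh\gamma-\ell\sinh\gamma,\qquad J\ell=e_0\sinh\gamma-\ell\cosh\gamma. \tag{2.5}
$$

Starting with $p_0=Je_0$, define $h_k$ and then $p_{k+1}$, for $k<j$, by
$$
\begin{aligned}
p_k&=e_{k+1}\cosh\omega_k-h_k\sinh\omega_k,\\
p_{k+1}&=J\bigl(e_{k+1}\cosh(\omega_k-u)+h_k\sinh(\omega_k-u)\bigr).
\end{aligned}\tag{2.6}
$$
We claim that
$$
p_k\in e_0\cosh\omega_k-\ell\sinh\omega_k+\mathcal D_k. \tag{2.7}
$$
For $k=0$ this follows from (2.5). Suppose it holds for $k$. Since $e_{k+1}-e_0\in\mathcal W_{k+1}$, the first line of (2.6) gives
$$
h_k\in\ell+\mathcal D_k+\mathcal W_{k+1}. \tag{2.8}
$$
Thus $e_{k+1}\equiv e_0$ and $h_k\equiv\ell$ modulo $\mathcal D_{k+1}$. Insert these congruences into the second line of (2.6), and use (2.5), the addition formulas and $\omega_k-u+\gamma=\omega_{k+1}$. This proves (2.7) for $k+1$.

By (2.7), $p_j\in e_0\cosh\omega_j+\widehat{\mathcal T}_j$. Therefore
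$$
\|p_j\|\ge d_j\cosh\omega_j,\qquad\|p_0\|=s_0. \tag{2.9}
$$
Since $J$ is unitary, expanding the squared norms in (2.6) yields
$$
\|p_k\|^2-\|p_{k+1}\|^2=\sinh(2\omega_k-u)\Bigl[(s_{k+1}^2+\|h_k\|^2)\sinh u-2\operatorname{Re}(e_{k+1}^Hh_k)\cosh u\Bigr].
$$
By (2.8), $h_k\in\widehat{\mathcal T}_k$. By (2.2), the projection of $e_{k+1}$ onto this space has squared norm $s_{k+1}^2-d_k^2$. So
$$
|e_{k+1}^Hh_k|\le(s_{k+1}^2-d_k^2)^{1/2}\|h_k\|.
$$
Minimizing over $\|h_k\|$, we find that the bracket is at least
$$
s_{k+1}^2\sinh u-\frac{\cosh^2u}{\sinh u}(s_{k+1}^2-d_k^2)=\frac{d_k^2\cosh^2u-s_{k+1}^2}{\sinh u}.
$$
Summing over $k<j$ and using (2.9) proves (2.4). ∎

**Theorem 2.2.** *Let the problem be $\kappa$-admissible, let $0<\theta_0<\pi/2$, and let $m\ge1$.*

(a) *If the first $m$ steps are $C$-quasi-optimal, where $C=\cosh u$ and $0<u<\gamma$, then with $t=\gamma-u$,*
$$
\tan\theta_m\le\frac{\cosh u}{\cosh(u+mt)}\tan\theta_0\le2e^{-mt}\tan\theta_0 .
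$$

(b) *If the first $m$ steps are $\varepsilon$-optimal and $t$ is the root of (1.3), then*
$$
\tan\theta_m\le2e^{-mt}\tan\theta_0 .
$$

*Proof.* (a) Every summand in (2.4) is nonnegative. Take $j=m-1$, and use $s_m\le d_{m-1}\cosh u$ and $\omega_{m-1}=u+mt$.

(b) Put $u=\gamma-t$ and $\zeta_k=e^{2kt}s_k^2$. By (2.3) and $d_k\le s_k$,
$$
d_k^2\ge s_{k+1}^2-\tau^2(s_k^2-s_{k+1}^2).
$$
Equation (1.3) reads $\tanh^2u+\tau^2=\tau^2e^{2t}$. Hence
$$
d_k^2-\frac{s_{k+1}^2}{\cosh^2u}\ge\tau^2e^{-2kt}(\zeta_{k+1}-\zeta_k). \tag{2.10}
$$
The $k$th summand in (2.4) is therefore at least $K_k(\zeta_{k+1}-\zeta_k)$, where
$$
K_k=\frac{\sinh u}{e^{2t}-1}\,e^{-2kt}\sinh\bigl(u+2(k+1)t\bigr).
$$
These numbers are positive and increase to
$$
K=\frac{e^{2u}-1}{4(1-e^{-2t})}.
$$

It suffices to show that $\max_{0\le k\le m}\zeta_k\le4s_0^2$. This is clear if the maximum is $\zeta_0$. Otherwise let it be $\zeta_{j+1}$, and put $\Delta_k=\zeta_{j+1}-\zeta_k\ge0$. Since $s_j\ge s_{j+1}$, we can write
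$$
\Delta_j=\xi(1-e^{-2t})\zeta_{j+1},\qquad0\le\xi\le1 .
$$
With $K_{-1}=0$, summation by parts bounds the sum in (2.4) from below by
$$
\sum_{k<j}K_k(\Delta_k-\Delta_{k+1})=\sum_{k<j}(K_k-K_{k-1})\Delta_k-K_{j-1}\Delta_j\ge-K\Delta_j=-\frac{\xi(e^{2u}-1)}4\,\zeta_{j+1}.
$$
For the first term of (2.4), inequality (2.10) with $k=j$ gives
$$
d_j^2\ge s_{j+1}^2\Bigl(\frac1{\cosh^2u}+\xi\tanh^2u\Bigr)
=s_{j+1}^2\Bigl(\frac{1-\xi}{\cosh^2u}+\xi\Bigr)
\ge s_{j+1}^2\bigl((1-\xi)e^{-2u}+\xi\bigr).
$$
As $\cosh^2\omega_j\ge e^{2u+2(j+1)t}/4$, that term is at least $\frac14\bigl(1+\xi(e^{2u}-1)\bigr)\zeta_{j+1}$. Adding the two estimates, we obtain $\zeta_{j+1}/4\le s_0^2$. ∎

**Remark 1.** The bounds do not depend on the order of $A$ or on $\dim\mathcal V_0$, and they do not require $\theta_0$ to be small. An exactly optimal step is $\varepsilon$-optimal for every $\varepsilon$. Letting $\varepsilon\to0$ therefore gives the bound $2q^m$ for Jia's theoretical expansion, in place of the bound $\mu^{-m}$ of [1].

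## 3. Slowest nearly optimal expansions and the exact convergence factors

All summands of (2.4) vanish when $s_{k+1}=d_k\cosh u$. The next theorem produces expansions that are at least this close to optimal and whose exponent is arbitrarily near $\gamma-u$.

We first prescribe the errors $e_k$ for a matrix with two eigenvalues, together with vectors $f_k$ that certify near optimality. We then enlarge $\mathcal V_0$ so that every prescribed step has the form (1.1) and the certificates remain valid.

**Theorem 3.1.** *Let $m\ge1$ and $s_0>0$, and let $t,u>0$ satisfy $t+u>\gamma$. There are a real symmetric $\kappa$-admissible problem of order $3m+9$, a subspace $\mathcal V_0$ of dimension $m+5$, and $m$ steps of the form (1.1) such that*
$$
\tan\theta_k=s_0e^{-kt}\quad(0\le k\le m),\qquad
\tan\theta_k^*\ge\frac{\tan\theta_{k+1}}{\cosh u}\quad(0\le k<m). \tag{3.1}
$$

*Proof.* Write $\rho=e^{-t}$, $\hat q=e^{-t-u}$ and $\hat\mu=\cosh(t+u)>\mu$. Index the coordinates of $\mathbb R^{m+2}$ by $-1,0,\dots,m$. Let $y_{-1}$ have entries $\rho^i\sqrt{1-\rho^2}$ for $i<m$ and last entry $\rho^m$. Obtain $y_k$ from it by setting the entries with $i<k$ to zero. The vectors $y_{-1},\dots,y_m$ are linearly independent, and
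$$
y_j^Ty_k=\rho^{2\max(j,k)}. \tag{3.2}
$$

On $\mathcal G=\mathbb R^{m+2}\oplus\mathbb R^{m+2}$ define
$$
M_0=\begin{pmatrix}\hat\mu I&-I\\-I&\hat\mu I\end{pmatrix},\qquad
e_k=c\begin{pmatrix}y_k\\ \hat q\,y_{k-1}\end{pmatrix},\qquad
f_k=\rho^{-2k}\begin{pmatrix}\hat q\rho^{-2}y_{k+1}\\ y_k\end{pmatrix},
$$
where $c=s_0(1+e^{-2u})^{-1/2}$. Here $0\le k\le m$ for $e_k$, and $0\le k<m$ for $f_k$. From (3.2) and $2\hat q\hat\mu=1+\hat q^2$ we get
$$
e_j^Te_k=s_0^2\rho^{2k}\quad(j\le k),\qquad\|f_k\|^2=\rho^{-2k}(1+e^{-2u}), \tag{3.3}
$$
$$
f_k^Te_j=2c\hat q\quad(j\le k+1),\qquad
f_k^TM_0e_j=0\quad(j\le k),\qquad
f_k^TM_0e_{k+1}=c(1-\rho^2)\ne0. \tag{3.4}
$$

For $0\le k<m$, let $\mathcal L_k$ be the orthogonal complement of $\operatorname{span}\{f_k,\dots,f_{m-1}\}$ in $\mathcal G$. The $f_k$ are independent, so these spaces are nested and $\dim\mathcal L_k=m+4+k$. By (3.4), the vectors $e_j-e_{j+1}$ and $M_0e_j$ belong to $\mathcal L_k$ for $j\le k$, whereas $M_0e_{k+1}\notin\mathcal L_k$. Induction on $k$ gives
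$$
\mathcal L_k=\mathcal L_0+\operatorname{span}\{M_0e_0,\dots,M_0e_k\}. \tag{3.5}
$$

Let the columns of $Q$ be an orthonormal basis of $\mathcal L_0$, and put $\mathcal N=\mathbb R^{m+4}$. On $\operatorname{span}\{x\}\oplus\mathcal G\oplus\mathcal N$ set
$$
A=\begin{pmatrix}0&0&0\\0&M_0&\eta Q\\0&\eta Q^T&\hat\mu I\end{pmatrix},\qquad
\mathcal V_k=\operatorname{span}\{x+e_0,\dots,x+e_k\}\oplus\mathcal N .
$$
The eigenvalues of $A$ on $x^\perp$ lie in $[\hat\mu-1-\eta,\hat\mu+1+\eta]$. Since $(\hat\mu+1)/(\hat\mu-1)<\kappa$, we can fix $\eta>0$ so small that the problem is $\kappa$-admissible.

We have $\mathcal W_k=\operatorname{span}\{e_j-e_{j+1}:j<k\}\oplus\mathcal N$, and $e_k\perp\mathcal W_k$ by (3.3). Thus $e_k$ is the shortest vector in (2.1), and $\tan\theta_k=s_0\rho^k$.

Moreover, $\mathcal N+A\mathcal N=\mathcal L_0\oplus\mathcal N$ and $Ae_j\in M_0e_j+\mathcal N$. Together with (3.5), this shows that
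$$
\mathcal T_k=\mathcal L_k\oplus\mathcal N\qquad(0\le k<m).
$$
In particular $e_k-e_{k+1}\in\mathcal S_k$, so $e_k-e_{k+1}=v+Aw_k$ for some $v,w_k\in\mathcal V_k$. Hence the step from $\mathcal V_k$ to $\mathcal V_{k+1}$ has the form (1.1). Finally, $f_k\perp\mathcal T_k$, and therefore
$$
\tan\theta_k^*\ge\frac{f_k^Te_k}{\|f_k\|}=\frac{2e^{-u}}{1+e^{-2u}}\,s_0\rho^{k+1}=\frac{\tan\theta_{k+1}}{\cosh u}.\qquad∎
$$

We can now determine both worst cases.

**Theorem 3.2.** *Let $\kappa>1$ and $m\ge1$.*

(a) *If $0<\varepsilon<\pi/2$ and $t$ is the root of (1.3), then*
$$
e^{-mt}\le\Phi_m(\kappa,\varepsilon)\le2e^{-mt}.
$$

(b) *If $1<C<\mu$ and $\rho=q\,(C+\sqrt{C^2-1})$, then*
$$
\rho^m\le\Psi_m(\kappa,C)\le2\rho^m .
$$
*If $C\ge\mu$, then $\Psi_m(\kappa,C)=1$.*

*Proof.* The upper bounds are those of Theorem 2.2.

For (a), apply Theorem 3.1 with $u=\gamma-t$ and any $t'>t$ in place of $t$. By (3.1) and (1.3),
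$$
s_{k+1}^2-d_k^2\le s_{k+1}^2\tanh^2u=\tau^2(e^{2t}-1)s_{k+1}^2,\qquad
s_k^2-s_{k+1}^2=(e^{2t'}-1)s_{k+1}^2 .
$$
Choose $s_0>0$ with $(1+s_0^2)(e^{2t}-1)\le e^{2t'}-1$. Then (2.3) holds at every step, so $\Phi_m\ge e^{-mt'}$. Let $t'\downarrow t$.

For (b), apply Theorem 3.1 with $\cosh u=C$ and an exponent $t'\downarrow\gamma-u$, and note that $e^{u-\gamma}=\rho$. The last assertion follows because $\Psi_m\le1$, $\Psi_m$ is nondecreasing in $C$, and $\rho\to1$ as $C\uparrow\mu$. ∎

By part (a), the least number of $\varepsilon$-optimal steps that guarantees a reduction by a factor $\delta<1$ lies between $t^{-1}\log(1/\delta)$ and $\lceil t^{-1}\log(2/\delta)\rceil$. The next result makes $t$ and the tolerance explicit.

**Corollary 3.1.** *As $\kappa\to\infty$, uniformly in $\varepsilon\in(0,\pi/2)$,*
$$
\frac1{t(\kappa,\varepsilon)}=\frac\kappa8\Bigl(\tan\varepsilon+\sqrt{\tan^2\varepsilon+4\kappa^{-1/2}}\Bigr)^2\bigl(1+O(\kappa^{-1/2})\bigr)=\Theta\bigl(\sqrt\kappa+\kappa\tan^2\varepsilon\bigr). \tag{3.6}
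$$
*For $0<\nu<1$ and every $\kappa>1$, we have $t\ge\nu\gamma$ if and only if*
$$
\tan\varepsilon\le\frac{\tanh((1-\nu)\gamma)}{\sqrt{e^{2\nu\gamma}-1}}.
$$
*For fixed $\nu$ and $\kappa\to\infty$, this tolerance is asymptotic to $(1-\nu)\nu^{-1/2}\kappa^{-1/4}$.*

*Proof.* We have $0<t<\gamma=2\kappa^{-1/2}(1+O(\kappa^{-1}))$. Hence (1.3) can be written as $\gamma-t=\tau'\sqrt{2t}$, with $\tau'=\tau(1+O(\gamma))$ uniformly in $\varepsilon$. Solving this quadratic equation in $\sqrt t$ gives
$$
\frac1t=\frac{\bigl(\tau'+\sqrt{\tau'^2+2\gamma}\bigr)^2}{2\gamma^2},
$$
and (3.6) follows. The equivalence holds because $\tanh(\gamma-t)/\sqrt{e^{2t}-1}$ is strictly decreasing on $(0,\gamma)$. Expanding its value at $t=\nu\gamma$ for small $\gamma$ gives the last assertion. ∎

**Remark 2.** Take $\kappa=10^8$, which is approximately the value for the first test matrix in [4]. Then $1/\gamma\approx5000$. If every step is known only to secure 99 percent of the optimal gain, then $\tan^2\varepsilon=1/99$, and (3.6) gives $1/t\approx5\times10^5$. The worst case over this class of matrices is thus about a hundred times slower. Likewise, knowing only that each error is within the factor $\mu=1+2/(\kappa-1)$ of the optimal one guarantees no progress.

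In Theorem 3.1, the dimension of $\mathcal V_0$ grows with $m$. This is not what causes the slow convergence. A one-dimensional $\mathcal V_0$ generates only Krylov subspaces, so dimension two is the first case of interest, and it already suffices. In the next theorem, a *Ritz expansion* takes for $w_k$ the Ritz vector of the smallest Ritz value on $\mathcal V_k$.

**Theorem 3.3.** *Suppose that $\tan^2\varepsilon\ge\sigma$, and put*
$$
t_2=\frac14\log\Bigl(1+\frac{\sigma^2(1+q^{-2})}{\tan^2\varepsilon}\Bigr).
$$
*For every $t'>t_2$, every even $m\ge2$ and every $\delta>0$, there are a real symmetric $\kappa$-admissible problem of order $m+4$ and a two-dimensional subspace $\mathcal V_0=\operatorname{span}\{y,v_0\}$, with $0<\theta_0<\pi/2$, that have the following properties.*

(a) *The subspaces $\mathcal V_k=\operatorname{span}\{y\}+\mathcal K_{k+1}(A,v_0)$, $k\le m$, arise from $\varepsilon$-optimal steps, and $\tan\theta_m\ge e^{-mt'}\tan\theta_0$.*

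(b) *Two Ritz expansions of $\mathcal V_0$ reduce the tangent to at most $\delta\tan\theta_0$.*

*Proof.* Put $\beta=(e^{4t'}-1)/(1+q^{-2})$. At $t'=t_2$ this equals $\sigma^2/\tau^2\le\sigma$. Decreasing $t'$ only strengthens (a), so we may assume that
$$
\sigma^2/\tau^2<\beta\le2\sigma .
$$
Choose $s_0>0$ with $(1+s_0^2)\sigma^2<\tau^2\beta$.

Let $x,v_0,\dots,v_{m+2}$ be an orthonormal basis. We define two symmetric involutions on $x^\perp$. The map $J_1$ exchanges $v_{2j+1}$ and $v_{2j+2}$ for $0\le j\le m/2$ and sends $v_0$ to $-v_0$. The map $J_2$ exchanges $v_{2j}$ and $v_{2j+1}$ for the same $j$ and fixes $v_{m+2}$. Set
$$
A_\eta=0\oplus\bigl(\mu I-(1-\eta)J_1-\eta J_2\bigr),\qquad0\le\eta<1 .
$$
Its eigenvalues on $x^\perp$ lie in $[\mu-1,\mu+1]$, so it is $\kappa$-admissible. For $\eta>0$ its second block is unreduced tridiagonal.

Let $e_k=\sum_{i>k}g_iv_i$, where the positive numbers $g_1,\dots,g_{m+2}$ are determined by
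$$
g_{2j+2}=q\,g_{2j+1},\qquad\|e_{2j}\|=s_0e^{-2jt'}\qquad(0\le j\le m/2).
$$
Take $y=x+e_0$ and $A=A_\eta$ with $\eta>0$. Then $\mathcal V_k=\operatorname{span}\{y,v_0,\dots,v_k\}$, and (1.1) holds with $w_k=v_k$. Also $s_k=\|e_k\|$, which gives $s_m=e^{-mt'}s_0$ and $s_k^2-s_{k+1}^2=g_{k+1}^2$.

It remains to check (2.3) for $k<m$. Here $\mathcal T_k=\operatorname{span}\{v_0,\dots,v_{k+1},A_\eta e_0\}$. The identities $\mu-q=\sinh\gamma$ and $\mu q-1=-q\sinh\gamma$ give
$$
A_0e_0=\sinh\gamma\,\sum_{i\ge1}(-1)^{i-1}g_iv_i .
$$
Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{v_i:i>k+1\}$. As $\eta\downarrow0$,
$$
s_{k+1}^2-d_k^2=\frac{(e_{k+1}^TA_\eta e_0)^2}{\|\Pi A_\eta e_0\|^2}\ \longrightarrow\
H_k:=\frac1{s_{k+1}^2}\Bigl(\sum_{i>k+1}(-1)^{i-1}g_i^2\Bigr)^2 .
$$
Fix $j<m/2$ and write $T=s_{2j+2}^2$. Then $g_{2j+1}^2\ge g_{2j+2}^2=\beta T$. Since $(1-q^2)/(1+q^2)=\sigma$, the alternating sum over $i>2j+2$ equals $\sigma T$. Consequently
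$$
H_{2j+1}=\sigma^2T,\qquad H_{2j}=\frac{(\sigma-\beta)^2}{1+\beta}\,T\le\sigma^2T .
$$
In both cases $(1+s_0^2)H_k<\tau^2g_{k+1}^2$. Hence (2.3) holds for all $k<m$ once $\eta$ is small enough. This proves (a).

For (b), first take $\eta=0$. The vector $y$ has nonzero components in exactly three eigenspaces, those of $0$ and $\mu\pm1$. Thus $\mathcal K_3(A_0,y)$ has dimension three and contains $x$. The vector $v_0$ is orthogonal to this space and is an eigenvector for $\mu+1$.

For $i=1,2$, the smallest Ritz value on $\mathcal K_i(A_0,y)\oplus\operatorname{span}\{v_0\}$ is therefore the smallest eigenvalue of the unreduced Lanczos matrix of order $i$. It is simple, and its Ritz vector has a nonzero component along the $i$th Lanczos vector. Each of the two Ritz expansions thus raises the dimension by one, and together they produce $\mathcal K_3(A_0,y)\oplus\operatorname{span}\{v_0\}$, which contains $x$. Since the Ritz values used are simple and both new directions are nonzero, the resulting subspace depends continuously on $\eta$ near zero. Hence (b) holds for small $\eta>0$. ∎

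**Remark 3.** If $\kappa\to\infty$ and $\sqrt\kappa\tan^2\varepsilon\to\infty$, then both $t_2$ and $t(\kappa,\varepsilon)$ are asymptotic to $2/(\kappa\tan^2\varepsilon)$. Throughout this range, which includes every fixed $\varepsilon$, two-dimensional initial subspaces attain the worst-case exponent with its leading constant. Part (b) shows that these eigenproblems are easy. The delay comes entirely from the nearly optimal choices.

## 4. Errors allowed in $R_kR_k^\dagger x$ and in $R_k$

A perturbed direction need not lie in $\operatorname{span}\{R_k\}$. The inclusion $\mathcal V_{k+1}\subseteq\mathcal S_k$ may then fail, and Theorem 2.1 does not apply. We use a cruder averaging argument that still gives the correct orders. For nested subspaces put
$$
r_k=(I-P_k)x,\quad z_k=R_kR_k^\dagger x,\quad G_k=\|z_k\|,\quad g_k=\|r_k-r_{k+1}\|,\quad\delta_k=\|R_kR_k^\dagger r_{k+1}\| .
$$
Then $\|r_k\|=\sin\theta_k$, $z_k=R_kR_k^\dagger r_k$, and
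$$
G_N\le\sin\theta_N,\qquad\sum_{k<N}g_k^2+\sin^2\theta_N=\sin^2\theta_0. \tag{4.1}
$$

**Lemma 4.1.** *For a $\kappa$-admissible problem and any subspaces $\mathcal V_0\subseteq\dots\subseteq\mathcal V_N$ with $\theta_0<\pi/2$,*
$$
(N+1)\sin\theta_N\le\frac{\sqrt\kappa}{\cos\theta_0}\Bigl(\Gamma+\sum_{k<N}\delta_k\Bigr),\qquad
\Gamma=\Bigl(\sum_{k=0}^NG_k^2\Bigr)^{1/2}.
$$

*Proof.* Let $\lambda=0$, and let the other eigenvalues lie in $[a,b]$, where $b=\kappa a$. Write $|y|_A=(y^HAy)^{1/2}$, so that $\|Ay\|\le\sqrt b\,|y|_A$. Put $y_k=r_0+\dots+r_k$.

For $j\le k$ we have $Ar_j=-AP_jx\in A\mathcal V_k$, and so $(I-P_k)Ar_j\in\operatorname{span}\{R_k\}$. As $r_k$ and $r_{k+1}$ are orthogonal to $\mathcal V_k$, it follows that
$$
|r_k|_A^2\le G_k\sqrt b\,|r_k|_A,\qquad|r_{k+1}^HAy_k|\le\delta_k\sqrt b\,|y_k|_A .
$$
Thus $Y_k=|y_k|_A/\sqrt b$ satisfies $Y_0\le G_0$ and $Y_{k+1}^2\le(Y_k+\delta_k)^2+G_{k+1}^2$. Induction and the triangle inequality in $\mathbb R^2$ give
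$$
Y_N\le\Gamma+\sum_{k<N}\delta_k.
$$

On the other hand, $y_N\perp\mathcal V_0$, so $|x^Hy_N|=|r_0^Hy_N|\le\sin\theta_0\,\|y_N\|$. Hence $|y_N|_A\ge\sqrt a\,\cos\theta_0\,\|y_N\|$. Finally, $r_N^Hy_N=(N+1)\sin^2\theta_N$ implies $\|y_N\|\ge(N+1)\sin\theta_N$. Combining these estimates proves the lemma. ∎

The case $N=0$, applied to $\mathcal V_k$, shows that $z_k\ne0$ whenever $0<\theta_k<\pi/2$. The optimal direction is thus defined until $x$ has been found.

**Theorem 4.1.** *Let the problem be $\kappa$-admissible and $\theta_0<\pi/2$. For $k<N$, suppose that $z_k\neq0$ and $\mathcal V_{k+1}=\mathcal V_k\oplus\operatorname{span}\{v_k\}$, where $v_k$ is any unit vector orthogonal to $\mathcal V_k$ with $\angle(v_k,z_k)\le\varepsilon<\pi/2$. Then*
$$
\sin\theta_N\le L\,\frac{1+\sqrt{2N}\sin\varepsilon}{N+1}\,\sin\theta_0,\qquad
L=\frac{\sqrt\kappa}{(1-\sin\varepsilon)\cos\theta_0}.
$$
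*In particular, the sine is at least halved once $N+1\ge\max\{4L,\,32L^2\sin^2\varepsilon\}$.*

*Proof.* After changing the phase of $v_k$, write
$$
\hat z_k:=z_k/G_k=v_k\cos\varepsilon_k+f_k\sin\varepsilon_k,\qquad0\le\varepsilon_k\le\varepsilon .
$$
Here $f_k$ is a unit vector orthogonal to $v_k$ if $\varepsilon_k>0$, and $f_k=0$ otherwise. Being a combination of $z_k$ and $v_k$, the vector $f_k$ lies in $\mathcal S_{k+1}$ and is orthogonal to $\mathcal V_{k+1}$. So $f_k\in\operatorname{span}\{R_{k+1}\}$ and $|f_k^Hx|\le G_{k+1}$. It follows that
$$
G_k=\hat z_k^Hx\le g_k+G_{k+1}\sin\varepsilon\qquad(k<N).
$$
By (4.1) and the triangle inequality, $\Gamma\le\sin\theta_0+\Gamma\sin\varepsilon$. Hence $\Gamma\le\sin\theta_0/(1-\sin\varepsilon)$.

Next, $r_{k+1}=r_k-v_kv_k^Hx$ gives
$$
R_kR_k^\dagger r_{k+1}=R_kR_k^\dagger(\hat z_k\hat z_k^H-v_kv_k^H)x .
$$
The difference of projectors has norm $\sin\varepsilon_k$ and vanishes on the orthogonal complement of $\operatorname{span}\{v_k,f_k\}$. Therefore $\delta_k\le(g_k^2+G_{k+1}^2)^{1/2}\sin\varepsilon$. By the Cauchy–Schwarz inequality,
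$$
\sum_{k<N}\delta_k\le\sqrt N\,(\sin^2\theta_0+\Gamma^2)^{1/2}\sin\varepsilon\le\frac{\sqrt{2N}\sin\varepsilon}{1-\sin\varepsilon}\,\sin\theta_0 .
$$
Lemma 4.1 now gives the bound. Under the stated condition on $N$, each of $L/(N+1)$ and $L\sqrt{2N}\sin\varepsilon/(N+1)$ is at most $1/4$. ∎

**Remark 4.** The theorem can be applied again from any later step. If $\varepsilon$ and $\theta_0$ are bounded away from $\pi/2$, each halving takes $O(\sqrt\kappa+\kappa\varepsilon^2)$ steps. The examples in the proof of Theorem 3.2(a) satisfy the hypotheses, and $\sin\theta_m/\sin\theta_0\ge\tan\theta_m/\tan\theta_0$. So this order is sharp for large $\kappa$.

It is suggested in [4] that the question about the direction can be converted into one about $R_k$. For relative errors, the two tolerances have different orders.

**Theorem 4.2.** *Let the problem be $\kappa$-admissible and $\theta_0<\pi/2$. Suppose that $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{\widetilde R_k\widetilde R_k^\dagger x\}$ for $k<N$, where*
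$$
\widetilde R_k=R_k+E_k,\qquad V_k^HE_k=0,\qquad\|E_kc\|\le\eta\|R_kc\|\ \text{ for all }c. \tag{4.2}
$$

(a) *We have*
$$
\sin\theta_N\le\frac{\sqrt\kappa}{\cos\theta_0}\Bigl(\frac1{N+1}+2\eta\Bigr)\sin\theta_0 .
$$
*Thus, if $\eta\le\cos\theta_0/(8\sqrt\kappa)$, the sine is at least halved once $N+1\ge4\sqrt\kappa/\cos\theta_0$.*

(b) *Let $\eta\ge\sigma=2\sqrt\kappa/(\kappa+1)$. For every $\theta_0\in(0,\pi/2)$, there are a $\kappa$-admissible problem of order three, a subspace $\mathcal V_0$ at angle $\theta_0$ from $x$, and errors satisfying (4.2) for which $\mathcal V_k=\mathcal V_0$ for all $k$.*

*Proof.* (a) The vector $r_{k+1}=r_k-\widetilde R_k\widetilde R_k^\dagger r_k$ is orthogonal to $\operatorname{span}\{\widetilde R_k\}$. Hence
$$
|r_{k+1}^HR_kc|=|r_{k+1}^HE_kc|\le\eta\sin\theta_0\,\|R_kc\|,
$$
which means that $\delta_k\le\eta\sin\theta_0$. Also $G_k\le g_k+\delta_k$ for $k<N$, so (4.1) gives $\Gamma\le(1+\eta\sqrt N)\sin\theta_0$. Apply Lemma 4.1.

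(b) Let $A=\operatorname{diag}(0,1,\kappa)$, $x=(1,0,0)^T$ and $\mathcal V_0=\operatorname{span}\{x+e_0\}$. Take for $e_0$ the multiple of $(0,\sqrt\kappa,1)^T$ of norm $\tan\theta_0$. This is the extremal vector of the Kantorovich inequality, and $\cos\angle(e_0,Ae_0)=\sigma$.

By (2.1), $\tan\theta_0^*=\sqrt{1-\sigma^2}\tan\theta_0$. Since $\cos\theta_0^*\ge\cos\theta_0$, we obtain
$$
G_0^2=\sin^2\theta_0-\sin^2\theta_0^*\le\sigma^2\sin^2\theta_0 .
$$
Set $E_0=-r_0r_0^HR_0/\|r_0\|^2$. Then $V_0^HE_0=0$ and
$$
\|E_0c\|\le\frac{G_0}{\sin\theta_0}\|R_0c\|\le\sigma\|R_0c\|.
$$
Moreover $(R_0+E_0)^Hx=R_0^H(x-r_0)=0$, so $\widetilde R_0\widetilde R_0^\dagger x=0$. Use the same error at every step. ∎

## 5. Conclusions

For a simple extreme eigenvalue of a Hermitian matrix, we have determined what closeness to Jia's optimal expansion can guarantee. The worst-case convergence factor is $e^{-t}$, with $t$ given by (1.3), for $\varepsilon$-optimal steps. It is $\min\{1,\,q(C+\sqrt{C^2-1})\}$ for $C$-quasi-optimal steps. For every number of steps, the upper and lower bounds differ by at most a factor of two.

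These results limit what can be achieved by improving the computable replacements of [4] one step at a time. No fixed fraction, less than one, of the optimal gain implies the Lanczos order of convergence. The direction must be accurate to $O(\kappa^{-1/4})$, and relative errors in the residual must be $O(\kappa^{-1/2})$. A rule that misses these tolerances may still converge quickly, but a proof of this must use more than its distance from the optimal expansion.

Our lower bounds rely on specially chosen matrices and errors, and we have not studied random errors. Non-Hermitian matrices, interior eigenvalues, and the exact factor for a fixed $\dim\mathcal V_0$ when $\varepsilon$ is comparable to $\kappa^{-1/4}$ remain to be investigated.
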